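\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Lone}{\mathcal L^1}
\newcommand{\F}{\overline{\mathcal F}}
\newcommand{\E}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}

\title[True and false edges in a higher order model]
{A higher order model for image restoration:\\ true and false edges in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The one-dimensional Chan--Marquina--Mulet model, with higher order term $\int\psi(u')|u''|^p\,dx$, is considered in the relaxed form obtained by Dal Maso, Fonseca, Leoni, and Morini. The weights $\psi$ for which minimizers can have edges are characterized for every $p\ge1$. For $p>1$ the condition is $\int_0^\infty t\,\psi(t)^{1/p}dt<\infty$. If it fails, all minimizers with bounded data are Lipschitz. If it holds, true edges are recovered at their exact position, but a noiseless affine ramp can produce false edges, and there are data all of whose minimizers have a Cantor part.
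\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

A denoising method should keep the edges of an image without adding new ones. In dimension one the model of Rudin, Osher, and Fatemi \cite{ROF} reconstructs a signal $g$ on $I={]a,b[}$ by minimizing
\begin{equation}\label{rof}
\mathrm{ROF}_{\lambda,g}(u):=|u'|(I)+\lambda\int_a^b(u-g)^2\,dx\,.
\end{equation}
This keeps edges, but tends to turn noisy ramps into staircases. Chan, Marquina, and Mulet \cite{CMM} therefore added a second order term, with a weight that decays for large slopes so that edges are not smoothed out. The one-dimensional form of their regularizer is
\begin{equation}\label{Fp}
\mathcal F_p(u):=\int_a^b|u'|\,dx+\int_a^b\psi(u')|u''|^p\,dx\,,\qquad u\in W^{2,p}(I)\,.
\end{equation}
Dal Maso, Fonseca, Leoni, and Morini \cite{DFLM} computed its $L^1$ relaxation $\F_p$, which leads to the problem
\begin{equation}\label{P}
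\min_u\E_{\lambda,g}(u)\,,\qquad \E_{\lambda,g}(u):=\F_p(u)+\lambda\int_a^b(u-g)^2\,dx\,.
\end{equation}
They found functions of finite energy with jumps and with Cantor parts. They also proved that a regular signal perturbed by rapidly oscillating noise has regular reconstructions, for every $\lambda$ if $p=1$ and for large $\lambda$ if $p>1$.

These results do not say whether a \emph{minimizer} ever has an edge. We ask for which weights this happens, and whether the edges obtained are those of the signal. The answer is governed by the condition
\begin{equation}\label{E}\tag{E}
A<+\infty\,,\qquad\text{where}\quad A:=
\begin{cases}
\displaystyle\int_0^{+\infty}t\,\psi(t)^{1/p}\,dt&\text{if }p>1\,,\\[3mm]
\displaystyle\sup_{T>0}\ T\int_T^{+\infty}\psi(t)\,dt&\text{if }p=1\,.
\end{cases}
\end{equation}
For all even weights admitted in \cite{DFLM}, with no continuity or monotonicity assumption, we prove the following.
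\begin{itemize}
\item[(i)] If \eqref{E} fails, every minimizer with bounded datum is Lipschitz, however large $\lambda$ is.
\item[(ii)] If \eqref{E} holds, each jump point of a piecewise Lipschitz datum is a jump point of every minimizer for $\lambda$ large.
\item[(iii)] If \eqref{E} holds and $p>1$, there are an \emph{affine} datum and a $\lambda>0$ for which every minimizer has at least two jumps.
\item[(iv)] If \eqref{E} holds and $p>1$, for every $\lambda>0$ there is a continuous monotone datum for which every minimizer has a nontrivial Cantor part.
\end{itemize}
Thus for $p>1$ no weight preserves edges without also creating some. For $p=1$ Lipschitz data have Lipschitz minimizers \cite[Proposition 4.4]{DFLM}. Hence the models \eqref{P} that preserve edges and never create them from Lipschitz data are exactly those with $p=1$ that satisfy \eqref{E}.

For $\psi(t)=\min\{1,|t|^{-\alpha}\}$, condition \eqref{E} means $\alpha>2p$ if $p>1$, and $\alpha\ge2$ if $p=1$. Discontinuous functions of finite energy already exist for $\alpha>2p-1$ (see \cite[Theorem 2.5 and Remark 3.2]{DFLM}), so there is a whole range of weights for which jumps are admissible but never optimal.

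The $p$-elastic energy of the graph corresponds to $\psi(t)=(1+t^2)^{(1-3p)/2}$, which satisfies \eqref{E}. Grunau and Gulyak \cite{GG} recently constructed functions of finite energy with a Cantor part for all $p>1$ and $\alpha>2p-1$. In \cite[Section 1.2]{GG} they ask whether lower order terms can produce a minimizer of the relaxed Willmore energy with a Cantor part, and under which assumptions minimality excludes it. When the lower order terms are those of \eqref{P}, and are included in the relaxation, (iv) answers the first question affirmatively. Corollary~\ref{cor:sbv} addresses the second: data in $SBV$ have minimizers in $SBV$.

We mention some other related work. The closest analogue of our threshold that we know is due to Fuchs, M\"uller, and Tietz \cite{FMT}, for convex first order energies with linear growth. Zhu and Chan \cite{ZC} studied the preservation of particular piecewise constant images when the regularizer is the $L^1$ norm of the mean curvature of the graph. Total variation denoising creates no jumps \cite{CCN}, and the same holds for many convex regularizers \cite{CL}, whereas first order energies with concave jump penalties do create them \cite{GKKOS}.

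The form of \eqref{E} for $p>1$ has a formal explanation. If $y=u(x)$ is taken as the independent variable, a jump is an interval on which $1/u'$ vanishes, that is, a dead core, and \eqref{E} corresponds to the integral condition in V\'azquez's strong maximum principle \cite{V}. We do not use this reduction, but we borrow two classical ideas. One is to detect dead cores through a differential inequality, as in the energy methods of \cite{ADS}. The other is to obtain a first integral for a discontinuous Lagrangian by reparametrization, as in \cite{AAB}.

Section~\ref{s:prelim} recalls the relaxed functional and gives a criterion for the presence of a jump. Section~\ref{s:reg} contains the optimality conditions and the proof of (i) (Theorems~\ref{th:reg1} and \ref{th:regp}). Statements (ii), (iii), and (iv) are proved, in more precise forms, in Sections~\ref{s:true}, \ref{s:false}, and \ref{s:cantor} (Theorems~\ref{th:true}, \ref{th:false}, and \ref{th:cantor}).

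\section{The relaxed functional}\label{s:prelim}

Throughout the paper $1\le p<+\infty$, and $\psi\colon\R\to{]0,+\infty[}$ is a bounded Borel function, bounded away from zero on compact sets, with $\psi^{1/p}\in L^1(\R)$. These are the hypotheses of \cite{DFLM}. As in the original model, we also take $\psi$ even. Then \eqref{P} is invariant under $(u,g)\mapsto(-u,-g)$ and under reflection of $I$.

\subsection{Notation and known results}
The function
\[
\Theta(t):=\int_t^{+\infty}\psi(s)^{1/p}\,ds
\]
is a decreasing homeomorphism of $\overline\R$ onto $[0,2\Theta(0)]$, and is locally bi-Lipschitz on $\R$. For $u\in BV(I)$ we write $u_\pm$ for the one-sided limits, $[u]:=u_+-u_-$, $\bar u:=\frac12(u_-+u_+)$, and $S_u$ for the jump set. The singular part and the Cantor part of the measure $u'$ are $(u')^s$ and $(u')^c$. The letters $w$ and $v$ always have the meaning
\[
u'=w\,\Lone+(u')^s\,,\qquad v:=\Theta\circ w\,,
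\]
and we call $w$ the slope of $u$. Note that $v=0$ means $w=+\infty$.

Let $\F_p$ be the $L^1$ lower semicontinuous envelope of $\mathcal F_p$, extended by $+\infty$ outside $W^{2,p}(I)$. By \cite[Theorems 2.5 and 3.4]{DFLM}, it is $+\infty$ outside a set $X^p_\psi\subset BV(I)$, on which it is given as follows.

If $p>1$, then $u\in X^p_\psi$ when $v\in W^{1,p}(I)$, so that $w\colon[a,b]\to\overline\R$ is continuous, and the positive and negative parts of $(u')^s$ are concentrated on the compact null sets $Z^+:=\{w=+\infty\}$ and $Z^-:=\{w=-\infty\}$, respectively. In this case
\begin{equation}\label{relp}
\F_p(u)=|u'|(I)+\int_a^b|v'|^p\,dx\,.
\end{equation}
Such a function is $C^1$ where $w$ is finite and strictly increasing on intervals where $w>0$. Two pieces of this kind can be glued if their slopes agree at the junction and either their values agree, or the common slope is $+\infty$ and the jump is upward.

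If $p=1$, then $u\in X^1_\psi$ when $v\in BV(I)$ and the positive and negative parts of $(u')^c$ are concentrated on $\{w_-=w_+=+\infty\}$ and $\{w_-=w_+=-\infty\}$, respectively. In this case
\begin{equation}\label{rel1}
\F_1(u)=|u'|(I)+|v'|(I\setminus S_u)+\sum_{[u]>0}(v_-+v_+)+\sum_{[u]<0}\big(4\Theta(0)-v_--v_+\big)\,.
\end{equation}
Each summand is at least $|v_+-v_-|$.

In both cases we call $\F_p(u)-|u'|(I)$ the \emph{second order energy} and $Q(u):=\lambda\int_a^b(u-g)^2dx$ the \emph{fidelity}. For $g\in L^2(I)$ problem \eqref{P} has solutions by the direct method. They need not be unique, and we call any of them a \emph{minimizer}.

If $U\in BV(I)$ and $X$ is an increasing homeomorphism of $[a,b]$ onto $[a,b']$ with $b'\ge b$, then
\begin{equation}\label{shift}
\int_a^b|U\circ X^{-1}-U|\,dx\le\|X-\mathrm{id}\|_\infty\,|U'|(I)\,.
\end{equation}
This is clear for $U=\chi_{]c,b[}$, and follows in general by integrating in $c$ with respect to $U'$.

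\subsection{A criterion for jumps}
Let $p>1$. A change of variables gives $A=\int_0^{\Theta(0)}\Theta^{-1}(s)\,ds$. If \eqref{E} holds, the function $\omega(r):=\int_0^{\min\{r,\Theta(0)\}}\Theta^{-1}(s)\,ds$ satisfies
\begin{equation}\label{omega}
0\le\omega\le A\,,\qquad\lim_{r\to0}\omega(r)=0\,,\qquad t\,\Theta(t)\le\omega(\Theta(t))\quad\text{for }t\ge0\,.
\end{equation}
A function with $v=\theta|x|\le\Theta(0)$ on $]0,d[$ rises there by $\omega(\theta d)/\theta\le A/\theta$. This justifies the following definition.

\begin{definition}
Let $p>1$ and assume \eqref{E}. Given $t_1,t_2\in[0,+\infty]$, $\theta>0$, and $h\ge2A/\theta$, set $d_i:=\Theta(t_i)/\theta$. A \emph{$\theta$-connection} with end slopes $t_1,t_2$ and height $h$ is a translate of the function on $[-d_1,d_2]$ with $v=\theta|x|$ and with the nonnegative jump at $0$ that makes its total rise equal to $h$. If $d_i=0$, the jump is at the corresponding end. The connection is nondecreasing, and its second order energy is $\theta^p(d_1+d_2)$.
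\end{definition}

We shall insert connections between points chosen as follows. Let $u\in BV(I)$, let $z_1\le z_2$ be points of $I$, and suppose that
\begin{equation}\label{levels}
u_-(z_1)\le m_1\,,\qquad u_+(z_2)\ge m_2\,,\qquad 0<2r\le m_2-m_1\,.
\end{equation}
For $s\in{]0,r[}$ define
\begin{equation}\label{cuts}
\begin{aligned}
x_1(s)&:=\inf\{x\in[z_1,z_2]:u_+(x)\ge m_1+s\}\,,\\
x_2(s)&:=\sup\{x\in[z_1,z_2]:u_-(x)\le m_2-s\}\,.
\end{aligned}
\end{equation}
Then $x_1$ is nondecreasing, $x_2$ is nonincreasing, and one-sided continuity gives
\begin{equation}\label{cutvalues}
u_-(x_1)\le m_1+s\le u_+(x_1)\,,\qquad u_-(x_2)\le m_2-s\le u_+(x_2)\,.
\end{equation}
In particular $x_1\le x_2$. If $p>1$ and $u\in X^p_\psi$, we also have $w(x_i)\ge0$, because by \eqref{levels} and \eqref{cuts} $u$ cannot be decreasing near $x_i$.

\begin{proposition}\label{pr:core}
Let $p>1$, assume \eqref{E}, and let $u\in X^p_\psi$ satisfy \eqref{levels}. Suppose that for some $\Lambda>0$ with $2\Lambda A<r$ we have
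\[
x_2(s)-x_1(s)\le\Lambda\big(v(x_1(s))+v(x_2(s))\big)\qquad\text{for all }s\in{]0,r[}\,.
\]
Then $x_1(s)=x_2(s)$ for some $s\in{]0,r[}$. At this point $u_-<m_1+r$ and $u_+>m_2-r$.
\end{proposition}

\begin{proof}
Suppose that $\delta:=x_2-x_1$ is positive on $]0,r[$, and let $x_1$ and $x_2$ be differentiable at $s$. For one of the two indices we have $v(x_i)\ge\delta/(2\Lambda)$, so that
\[
0\le w(x_i)\le\Theta^{-1}\big(\delta/(2\Lambda)\big)<+\infty\,.
\]
Hence $u$ is $C^1$ near $x_i(s)$, and the corresponding inequalities in \eqref{cutvalues} are equalities near $s$. Differentiating them we get $w(x_i)|x_i'|=1$. Since $|x_i'|\le-\delta'$, we obtain
\[
1\le-\frac{d}{ds}\Big(2\Lambda\,\omega\big(\delta(s)/(2\Lambda)\big)\Big)\qquad\text{for a.e. }s\in{]0,r[}\,.
\]
The function in parentheses is nonincreasing and takes values in $[0,2\Lambda A]$. Thus $r\le2\Lambda A$, a contradiction. The last assertion follows from \eqref{cutvalues}.
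\end{proof}

\section{Regularity of minimizers}\label{s:reg}

We show here that without \eqref{E} the model removes every edge. The basic competitor is obtained by stretching the steepest part of the graph horizontally.

\subsection{The case $p=1$}

\begin{theorem}\label{th:reg1}
Let $p=1$, $g\in L^\infty(I)$, and $\lambda>0$. If \eqref{E} fails, every minimizer $u$ is Lipschitz and $u'\in BV(I)$.
\end{theorem}

\begin{proof}
Take $u_n\in W^{2,1}(I)$ with $u_n\to u$ in $L^1(I)$ and $\mathcal F_1(u_n)\to\F_1(u)$. The sequence is bounded in $W^{1,1}(I)$, hence uniformly bounded, and $Q(u_n)\to Q(u)$. Suppose that $u$ is not Lipschitz. Up to a subsequence and a change of sign, $\max u_n'\to+\infty$. Let $T>\sup_n\|u_n'\|_{L^1}/(b-a)$, so that $\min u_n'<T$. Set
\[
X_n(x):=x+\frac1T\int_a^x(u_n'-T)^+\,dy\,,\qquad\tilde u_n:=u_n\circ X_n^{-1}\quad\text{on }I\,.
\]
Then $\tilde u_n'=\min\{u_n',T\}\circ X_n^{-1}$, and therefore
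\[
\mathcal F_1(\tilde u_n)\le\mathcal F_1(u_n)-\int_{\{u_n'>T\}}|(\Theta\circ u_n')'|\,dx\le\mathcal F_1(u_n)-\Theta(T)+\Theta(\max u_n')\,.
\]
By \eqref{shift}, $Q(\tilde u_n)\le Q(u_n)+C/T$ with $C$ independent of $n$ and $T$. Comparing $u$ with $\tilde u_n$ and letting $n\to\infty$, we get $T\Theta(T)\le C$ for all large $T$, which is \eqref{E}. So $u$ is Lipschitz, and $u'=\Theta^{-1}\circ v\in BV(I)$.
\end{proof}

\subsection{The case $p>1$}
To a minimizer $u$ we associate the functions
\begin{equation}\label{mu}
\begin{gathered}
f:=2\lambda(\bar u-g)\,,\qquad\eta(x):=\int_x^bf\,dy\,,\\
K:=(p-1)|v'|^p\,,\qquad\mu:=K-|w|-\eta w\,.
\end{gathered}
\end{equation}
Since constants may be added to $u$, we have $\eta(a)=\eta(b)=0$.

\begin{proposition}\label{pr:EL}
Let $p>1$, $g\in L^\infty(I)$, and let $u$ be a minimizer. Then $\mu\in L^\infty(I)$, $\eta=-1$ on $Z^+$, and $\eta=1$ on $Z^-$. If $g\in C([a,b])$, then $\mu\in BV(I)$ and $\mu'=fu'$ as measures.
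\end{proposition}

\begin{proof}
\textbf{Step 1:} We dilate the graph locally without changing its slopes. For a bounded Borel function $\varphi$ with $\int_a^b\varphi\,dx=0$, and for $|\tau|\sup|\varphi|\le\frac12$, set
\begin{equation}\label{var}
\begin{gathered}
\xi(x):=\int_a^x\varphi\,dy\,,\qquad\zeta(x):=\int_{]a,x[}\varphi\,du'\,,\\
X_\tau:=\mathrm{id}+\tau\xi\,,\qquad U_\tau:=u+\tau\zeta\,,\qquad u_\tau:=U_\tau\circ X_\tau^{-1}\,.
\end{gathered}
\end{equation}
The measure $u_\tau'$ is the image of $(1+\tau\varphi)u'$ under the bi-Lipschitz map $X_\tau$. Hence $u_\tau$ has slope $w\circ X_\tau^{-1}$, belongs to $X^p_\psi$, and satisfies
\[
\F_p(u_\tau)=\int_I(1+\tau\varphi)\,d|u'|+\int_a^b(1+\tau\varphi)^{1-p}|v'|^p\,dx\,.
\]
By Fubini's theorem, $Q(U_\tau)-Q(u)=\tau\int_I\eta\varphi\,du'+O(\tau^2)$. With $\nu:=K\Lone-|u'|-\eta u'$ we thus have
\begin{equation}\label{first}
0\le\E_{\lambda,g}(u_\tau)-\E_{\lambda,g}(u)=-\tau\int_I\varphi\,d\nu+Q(u_\tau)-Q(U_\tau)+O(\tau^2)\,.
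\end{equation}
By \eqref{shift}, $|Q(u_\tau)-Q(U_\tau)|\le C|\tau|\,\|\varphi\|_{L^1}$ with $C$ independent of $\varphi$. Hence $|\int_I\varphi\,d\nu|\le C\|\varphi\|_{L^1}$. Subtracting the mean and enlarging $C$, we extend this to all bounded Borel $\varphi$. Therefore $\nu$ is absolutely continuous with bounded density, that is,
\begin{equation}\label{sing}
\mu\in L^\infty(I)\qquad\text{and}\qquad|(u')^s|+\eta\,(u')^s=0\,.
\end{equation}
If $g$ is continuous and $\hat g$ is a primitive of $g$, a change of variables and integration by parts give
\begin{equation}\label{horiz}
\begin{aligned}
Q(u_\tau)-Q(U_\tau)&=\lambda\tau\int_a^bU_\tau^2\,\xi'\,dx-2\lambda\int_a^bU_\tau\,(\hat g\circ X_\tau-\hat g)'\,dx\\
&=-\tau\int_I\xi f\,du'+o(\tau)\,,
\end{aligned}
\end{equation}
where we used $(u^2)'=2\bar uu'$. By \eqref{first}, $\int_a^b\mu\xi'\,dx+\int_I\xi f\,du'=0$, and so $\mu'=fu'$.

\step2 Let $x_0\in Z^+$. Near $x_0$ we have $K=\mu+(1+\eta)w$ a.e. Since $K\ge0$ and $\mu$ is bounded, $1+\eta(x_0)\ge0$. Suppose that the inequality is strict. By \eqref{sing}, near $x_0$ we then have $(u')^s=0$ and $|v'|^p\ge cw$ for some $c>0$. Let $J_T$ be the component of $\{w>T\}$ containing $x_0$, which shrinks to $x_0$ as $T\to+\infty$. Set
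\[
X(x):=x+\frac1T\int_{J_T\cap{]a,x[}}(w-T)\,dy\,,\qquad\tilde u:=u\circ X^{-1}\quad\text{on }I\,.
\]
For large $T$ the function $\tilde u$ is affine with slope $T$ on $X(J_T)\cap I$ and belongs to $X^p_\psi$. By \eqref{shift},
\[
\E_{\lambda,g}(\tilde u)-\E_{\lambda,g}(u)\le\Big(\frac CT-c\Big)\int_{J_T}w\,dx<0
\]
for large $T$. This contradiction shows that $\eta(x_0)=-1$. The statement for $Z^-$ follows by symmetry.
\end{proof}

\begin{theorem}\label{th:regp}
Let $p>1$, $g\in L^\infty(I)$, and $\lambda>0$. If \eqref{E} fails, every minimizer belongs to $W^{2,p}(I)$.
\end{theorem}

\begin{proof}
It suffices to show that $Z^+$ and $Z^-$ are empty, since then $(u')^s=0$, $w$ is bounded, and $w=\Theta^{-1}\circ v\in W^{1,p}(I)$. By symmetry, suppose that $x_0\in Z^+$. Then $\eta(x_0)=-1$, so $x_0\in I$. As $\eta$ is Lipschitz and $\mu$ is bounded, in a right neighborhood of $x_0$ we have $w>0$ and
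\[
|v'(x)|^p\le C\big(1+(x-x_0)w(x)\big)\qquad\text{a.e.}
\]
The function $m(x):=\max_{[x_0,x]}v$ is absolutely continuous, with $m'=0$ on $\{m>v\}$ and $m'=v'$ a.e.\ on $\{m=v\}$. If $m(x)=v(x)$, then $w\ge w(x)$ on $[x_0,x]$, and so $(x-x_0)w(x)\le\|w\|_{L^1}$. It follows that $m'\le L$ a.e.\ for some $L>0$. Since $m(x_0)=0$, we get $v(x)\le L(x-x_0)$, that is,
\[
w(x)\ge\Theta^{-1}\big(L(x-x_0)\big)
\]
for $x>x_0$ close to $x_0$. As $w$ is integrable, $\Theta^{-1}$ is integrable near $0$, which is \eqref{E}.
\end{proof}

Whether or not \eqref{E} holds, Proposition~\ref{pr:EL} limits the singularities that can be created.

\begin{corollary}\label{cor:sbv}
Let $p>1$ and let $u$ be a minimizer. If $g\in BV(I)$, then $(u')^c$ is the restriction of $(g')^c$ to a Borel set. If $g$ is Lipschitz, then $u$ is $C^1$ outside a finite set.
\end{corollary}

\begin{proof}
Let $B$ be the set of common continuity points of $u$ and $g$ at which $u=g$. All but countably many points of $Z^\pm$ are accumulation points of $Z^\pm$ and continuity points of $u$ and $g$. At such points $\eta'$ exists and vanishes, so they belong to $B$. Hence $(u')^c$ is concentrated on $B$. The Cantor part of the derivative of a $BV$ function vanishes on its level sets \cite[Proposition 3.92]{AFP}. Applied to $u-g$, this gives $(u')^c=(g')^c$ on $B$.

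If $g$ is Lipschitz, $u-g$ is strictly increasing near each point of $Z^+$. There $\eta$ is strictly concave and takes the value $-1$ at most twice. So the compact set $Z^+$ is finite, and likewise $Z^-$.
\end{proof}

\section{Preservation of edges}\label{s:true}

Under \eqref{E} an edge is recovered at its exact position for finite values of $\lambda$. By symmetry we consider only upward jumps.

\begin{theorem}\label{th:true}
Let $p\ge1$ and assume \eqref{E}. Let $g\in L^2(I)$ be Lipschitz in a left and in a right neighborhood of $x_0\in I$, with $g_-(x_0)<g_+(x_0)$. For every $\e>0$ there is $\lambda_0$ such that for $\lambda\ge\lambda_0$ every minimizer satisfies
\[
u_-(x_0)\le g_-(x_0)+\e\qquad\text{and}\qquad u_+(x_0)\ge g_+(x_0)-\e\,.
\]
\end{theorem}

\begin{proof}
We may assume that $x_0=0$, $g_-(0)=0$, $g_+(0)=h$, and $\e=2\beta$ with $\beta<h/8$. Choose $\rho>0$ and Lipschitz functions $g_1,g_2$ on $\R$ such that $g=g_1$ on $]{-\rho},0[$, $g=g_2$ on $]0,\rho[$, $|g_1|\le\beta/2$, and $|g_2-h|\le\beta/2$.

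It suffices to prove the conclusion along a subsequence of any given sequence of minimizers $u=u_\lambda$ with $\lambda\to+\infty$. Since smooth functions are dense in $L^2(I)$, we have $\E_{\lambda,g}(u)=o(\lambda)$. Thus $\F_p(u)=o(\lambda)$ and $u\to g$ in $L^2(I)$. Passing to a subsequence, we fix $c_1\in{]{-\rho},0[}$ and $c_2\in{]0,\rho[}$ at which all the functions $u$ and $v$ are continuous and $u(c_i)\to g(c_i)$.

\step1 We locate the transition. For large $\lambda$ let
\[
z_1:=\sup\{x\in[c_1,0]:u_-(x)\le\beta\}\,,\qquad z_2:=\inf\{x\in[0,c_2]:u_+(x)\ge h-\beta\}\,.
\]
Then $|u-g|\ge\beta/2$ a.e.\ in $]z_1,z_2[$, so $z_i\to0$. Condition \eqref{levels} holds with $m_1=r=\beta$ and $m_2=h-\beta$. Let $x_i=x_i(s)$ be given by \eqref{cuts}. All estimates below are uniform in $s$. We claim that
\begin{equation}\label{gain}
\int_{c_1}^{c_2}(u-g)^2dx\ge N_1+N_2+\frac{\beta^2}8\big(|x_1|+|x_2|\big)\,,
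\end{equation}
where $N_1:=\int_{c_1}^{x_1}(u-g_1)^2dx$ and $N_2:=\int_{x_2}^{c_2}(u-g_2)^2dx$. The interval $]x_1,x_2[$ contributes at least $\beta^2(x_2-x_1)/4$, which proves the claim if $x_1\le0\le x_2$. If $x_1>0$, then on $]0,x_1[$ we have $u\le2\beta$, and so
\[
(u-g)^2-(u-g_1)^2=(g_2-g_1)(g_1+g_2-2u)\ge(h-\beta)(h-5\beta)\ge\beta^2/4\,.
\]
The left-hand side of \eqref{gain} then exceeds $N_1+N_2$ by at least $\beta^2x_2/4$, which is enough. The case $x_2<0$ is symmetric. In particular, $N_i\to0$.

\step2 We move the transition to the origin. Let $d_1,d_2\ge0$, to be chosen with $d_i\to0$, and set $D:=|x_1|+|x_2|+d_1+d_2$. Let $\tilde u:=u$ outside $]c_1,c_2[$. On $]c_1,-d_1[$ and $]d_2,c_2[$ define $\tilde u$ by
\[
\tilde u\big(c_i+r_i(x-c_i)\big):=u(c_i)+r_i\big(u(x)-u(c_i)\big)\,,\qquad
r_1:=\frac{-d_1-c_1}{x_1-c_1}\,,\quad r_2:=\frac{c_2-d_2}{c_2-x_2}\,,
\]
where $x\in{]c_1,x_1[}$ for $i=1$ and $x\in{]x_2,c_2[}$ for $i=2$. These homotheties preserve slopes. They multiply the total variation by $r_i$ and the second order energy by $r_i^{1-p}$. Since $r_i=1+O(D)$, both quantities change by $o(\lambda)D$. Moreover,
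\[
(\tilde u-g_i)\big(c_i+r_i(x-c_i)\big)=r_i(u-g_i)(x)+O(D)\,,
\]
so the integral of $(\tilde u-g)^2$ over the $i$-th interval is at most
\[
N_i+CD\big(N_i+N_i^{1/2}+D\big)=N_i+o(1)D\,.
\]
For large $\lambda$, the end values $y_1:=\tilde u_-(-d_1)$ and $y_2:=\tilde u_+(d_2)$ satisfy
\[
y_1\le3\beta\,,\qquad y_2\ge h-3\beta\,,\qquad y_2-y_1\le|u'|([x_1,x_2])+o(\lambda)D\,.
\]
Suppose that $\tilde u$ is completed to an element of $X^p_\psi$ by a nondecreasing transition on $[-d_1,d_2]$, whose second order energy and fidelity add up to $\tilde H$. Let $H$ be the second order energy of $u$ on $[x_1,x_2]$. Then minimality and \eqref{gain} give
\begin{equation}\label{compare}
\frac{\lambda\beta^2}8\big(|x_1|+|x_2|\big)\le\tilde H-H+o(\lambda)D\,.
\end{equation}

\step3 Let $p=1$. Fix $s$ and take $d_1=d_2=0$. The transition is an upward jump at $0$, and $\tilde H=v_-(x_1)+v_+(x_2)$. If $u$ has an upward jump in $[x_1,x_2]$, then $H\ge\tilde H$ by \eqref{rel1} and the triangle inequality. Otherwise $x_1<x_2$ and $u'({]x_1,x_2[})\ge h/2$. If $W$ is the essential supremum of $w$ on $]x_1,x_2[$, then
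\[
H\ge|v'|([x_1,x_2])\ge\tilde H-2\Theta(W)\,.
\]
If $W=+\infty$, then $\Theta(W)=0$. If $W<+\infty$, then $(u')^s\le0$ on $]x_1,x_2[$, so $W(x_2-x_1)\ge h/2$ and $\Theta(W)\le A/W\le2AD/h$. In all cases $\tilde H-H\le CD$. For large $\lambda$, \eqref{compare} forces $x_1=x_2=0$, and we conclude by \eqref{cutvalues}.

\step4 Let $p>1$. Take $\theta:=\lambda^{1/p}$ and $d_i:=v(x_i)/\theta$. For large $\lambda$ we have $y_2-y_1\ge2A/\theta$, and we use the $\theta$-connection from $y_1$ to $y_2$ with end slopes $w(x_1),w(x_2)$. If $d_i>0$, then $u$ is continuous at $x_i$, and $y_i$ is bounded by \eqref{cutvalues}. Hence $\tilde u$ is uniformly bounded on $]{-d_1},d_2[$, and $\tilde H\le C\lambda(d_1+d_2)$. For large $\lambda$, \eqref{compare} yields
\begin{equation}\label{pin}
|x_1|+|x_2|\le C\lambda^{-1/p}\big(v(x_1)+v(x_2)\big)\qquad\text{for all }s\in{]0,\beta[}\,.
\end{equation}
By Proposition~\ref{pr:core}, for large $\lambda$ there is $s$ such that $x_1=x_2$, and at this point $u_-<2\beta$ and $u_+>h-2\beta$. Since $v$ vanishes at an upward jump, \eqref{pin} shows that the point is $0$.
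\end{proof}

\section{Creation of edges}\label{s:false}

We now fix a continuous signal $g$ and a number $\kappa>0$, and consider the datum $Mg$ with $\lambda=\kappa/M$. For \eqref{rof} this is only a change in the unit of intensity: the solution is $Mu_0$, where $u_0$ is the minimizer of $\mathrm{ROF}_{\kappa,g}$. We show that, for $p>1$ and $M$ large, the higher order term produces jumps near the ends of the flat parts of $u_0$.

Set $f_0:=2\kappa(u_0-g)$ and $\eta_0(x):=\int_x^bf_0\,dy$. The variations $u_0+\tau\chi_{]x,b[}$ and $(1+\tau)u_0$ give the well-known conditions
\begin{equation}\label{rofEL}
\eta_0(a)=\eta_0(b)=0\,,\qquad|\eta_0|\le1\,,\qquad|u_0'|+\eta_0u_0'=0\,.
\end{equation}
Thus $(u_0')^\pm$ are concentrated on the disjoint compact sets $\Gamma^\pm:=\{\eta_0=\mp1\}\subset I$. The function $u_0$ is continuous. Indeed, at an upward jump $\eta_0$ would have both a minimum and a concave corner, and downward jumps are excluded in the same way.

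\begin{theorem}\label{th:false}
Let $p>1$, assume \eqref{E}, and let $g\in C([a,b])$. Let $x_*\in\operatorname{supp}u_0'$ be an endpoint of an open interval on which $u_0$ is constant and $u_0-g$ has no zeros. For all $\e,R>0$ there is $M_0$ such that, for $M\ge M_0$, every minimizer of $\E_{\kappa/M,Mg}$ has a jump of size at least $R$ in $]x_*-\e,x_*+\e[$.
\end{theorem}

\begin{proof}
By symmetry we may assume that the interval lies to the left of $x_*$ and that $\eta_0(x_*)=-1$. Since $\int_x^{x_*}f_0\,dy=1+\eta_0(x)\ge0$, after reducing $\e$ we have
\begin{equation}\label{sides}
\begin{gathered}
u_0=u_0(x_*)\,,\quad f_0>0\,,\quad|\eta_0|<1\qquad\text{on }{]x_*-\e,x_*[}\,,\\
u_0>u_0(x_*)\qquad\text{on }{]x_*,x_*+\e[}\,.
\end{gathered}
\end{equation}

\step1 Expanding the square and using \eqref{rofEL}, for every $u\in X^p_\psi$ we find that $\E_{\kappa/M,Mg}(u)-M\,\mathrm{ROF}_{\kappa,g}(u_0)$ equals
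\begin{equation}\label{excess}
\int_a^b|v'|^p\,dx+\Big(|u'|(I)+\int_I\eta_0\,du'\Big)+\frac\kappa M\int_a^b(u-Mu_0)^2\,dx\,.
\end{equation}
The three terms are nonnegative. We claim that the minimum of \eqref{excess} is bounded for $M\ge1$.

Fix $\theta$ so large that the $\Theta(0)/\theta$-neighborhoods of $\Gamma^+$ and $\Gamma^-$ are disjoint, and let $h:=2A/\theta$. Set $P(x):=M(u_0')^+({]a,x[})$. The staircase $h\lfloor P/h\rfloor$ jumps by $h$ at the points of a finite set $S\subset\Gamma^+$. Divide $I$ into intervals at the midpoints between consecutive points of $S$, and consider the slope
\[
\tilde w(x):=\Theta^{-1}\big(\min\{\Theta(0),\theta\dist(x,S)\}\big)\ge0\,.
\]
Its integral over each of these intervals is at most $h$. Let $P^+$ vanish at $a$, have slope $\tilde w$, and jump upward at each point of $S$ by the amount that makes its rise on the corresponding interval equal to $h$. If $S$ is empty, let $P^+:=0$. Then $|P^+-P|\le2h$. Moreover $1+\eta_0$ is Lipschitz and vanishes on $S$, while $\dist(x,S)\,\tilde w(x)\le A/\theta$ by \eqref{omega}. Hence $\int_I(1+\eta_0)\,d(P^+)'\le C$.

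Construct $P^-$ in the same way from $(u_0')^-$. The function $Mu_0(a)+P^+-P^-$ belongs to $X^p_\psi$ and satisfies $|v'|\le\theta$, so it proves the claim.

\step2 Let $u=u_M$ be minimizers along a sequence $M\to+\infty$. It suffices to find the jumps along a subsequence. By Step 1, $u/M\to u_0$ in $L^2(I)$ and
\[
\frac{|u'|(I)}M=-\int_a^bf_0\,\frac uM\,dx+O\Big(\frac1M\Big)\to|u_0'|(I)\,.
\]
So the measures $|u'|/M$ converge narrowly to $|u_0'|$, which has no atoms. It follows that $u/M\to u_0$ uniformly.

By Step 1 we may also assume that $v$ converges uniformly, and we write its limit as $\Theta\circ w_\infty$. Then $w_\infty(x_*)=+\infty$. Otherwise $u'\le C\Lone$ near $x_*$, and $u_0$ would be nonincreasing there, against \eqref{sides}. On the other hand $\int_I(1-|\eta_0|)\,d|u'|\le C$, so by Fatou's lemma $w_\infty(c_0)$ is finite for some $c_0\in{]x_*-\e,x_*[}$.

Fix $t>\max\{w_\infty(c_0),0\}$. Then fix $\rho>0$ such that $c_0<x_*-4\rho$ and $w_\infty>2t$ on $[x_*-4\rho,x_*+\rho]$. For large $M$, let $c$ be the last point of $[c_0,x_*]$ at which $w=t$. Then
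\begin{equation}\label{slopes}
u'\ge t\Lone\ \text{ on }[c,x_*+\rho]\,,\qquad w>2t\ \text{ on }[x_*-4\rho,x_*+\rho]\,.
\end{equation}
We are free to enlarge $R$. From now on $\theta:=R^{1/p}$, and we assume $R\ge1$ and $R\ge4A/\theta$. Constants will be independent of $R$ and $M$, and $o(1)$ refers to $M\to+\infty$ with $R$ fixed, uniformly in $s$. Set
\[
z_1:=x_*-\rho\,,\quad z_2:=x_*+\rho\,,\quad m_1:=u_-(z_1)\,,\quad m_2:=m_1+3R\,,\quad r:=R\,.
\]
By \eqref{sides}, $u_-(x)-m_1\to+\infty$ for each $x\in{]x_*,z_2]}$. Hence \eqref{levels} holds for large $M$, and the points $x_i=x_i(s)$ of \eqref{cuts} satisfy
\begin{equation}\label{short}
x_2\le x_*+o(1)\,,\qquad u'({]c,x_2[})\le|u'|([c_0,z_1])+3R\le CR\,.
\end{equation}

\step3 Let $d:=(v(x_1)+v(x_2))/\theta$ and $\sigma:=x_2-x_1-d\le2\rho$. We claim that $\sigma\le CRd$ for large $M$. We may assume $\sigma>0$. We slide the graph over $]c,x_1[$ along its tangent line at $c$, setting
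\[
\tilde u(x):=
\begin{cases}
u(x)&\text{if }x<c\text{ or }x>x_2\,,\\
u(c)+t(x-c)&\text{if }c\le x\le c+\sigma\,,\\
u(x-\sigma)+t\sigma&\text{if }c+\sigma<x<x_1+\sigma\,.
\end{cases}
\]
On $[x_1+\sigma,x_2]$, which has length $d$, we insert the $\theta$-connection with end slopes $w(x_1),w(x_2)$. This is possible because, by \eqref{slopes} and \eqref{cutvalues}, the required height is
\[
u_+(x_2)-u_-(x_1)-t\sigma\ge\tfrac12\big(u_+(x_2)-u_-(x_1)\big)\ge R/2\ge2A/\theta\,.
\]
Both $u$ and $\tilde u$ are nondecreasing on $[c,x_2]$, so they have the same total variation. The second order energy increases by at most $\theta^pd=Rd$.

For a.e.\ $x\in{]c,x_1+\sigma[}$ we have
\[
u(x)-\tilde u(x)=(u'-t\Lone)\big({]\max\{c,x-\sigma\},x[}\big)\ge0\,.
\]
By \eqref{short}, this difference is at most $CR$ and its integral is at most $CR\sigma$. By \eqref{slopes}, it is at least $t\sigma$ on $J:={]x_*-2\rho,x_*-\rho[}$.

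On $]x_1+\sigma,x_2[$ both $u$ and $\tilde u$ take values in $[m_1,m_2+A/\theta]$. Indeed, either $v(x_2)>0$ and $u_+(x_2)=m_2-s$, or the jump of the connection is located at $x_2$. Thus $|\tilde u-u|\le4R$ on this interval.

The fidelity changes by $\int_c^{x_2}(\tilde u-u)F\,dx$, where $F:=\frac\kappa M(\tilde u+u-2Mg)$ converges uniformly to $f_0$. By \eqref{sides} and \eqref{short}, $F\ge-o(1)$ on $]c,x_2[$, and $F\ge f_0/2$ on $J$ for large $M$. Minimality therefore gives
\[
0\le CRd-\frac{t\sigma}2\int_Jf_0\,dx+o(1)\,\sigma\,,
\]
and the claim follows.

We have proved that for large $M$ and all $s\in{]0,R[}$
\[
x_2-x_1\le C_1R^{1-1/p}\big(v(x_1)+v(x_2)\big)\,,
\]
with $C_1$ independent of $R$. If $R^{1/p}>2C_1A$, Proposition~\ref{pr:core} gives a jump of size greater than $R$ in $[z_1,z_2]$.
\end{proof}

For $g(x)=x$ on $]0,1[$ and $\kappa>4$, the function $u_0$ is the truncation of $g$ at the levels $\kappa^{-1/2}$ and $1-\kappa^{-1/2}$ (see \cite[Proposition 4.1]{DFLM}). Theorem~\ref{th:false} applies at both of its corners.

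\begin{corollary}[False edges in a ramp]\label{cor:ramp}
Let $p>1$, assume \eqref{E}, and let $I={]0,1[}$ and $\kappa>4$. For $M$ large, every minimizer with datum $Mx$ and $\lambda=\kappa/M$ has at least two jumps. They can be chosen so that, as $M\to+\infty$, their positions tend to $\kappa^{-1/2}$ and $1-\kappa^{-1/2}$ and their sizes tend to $+\infty$.
\end{corollary}

\begin{remark}
For these data the solution of the Rudin--Osher--Fatemi problem is Lipschitz, so the jumps are caused by the higher order term. They are finitely many by Corollary~\ref{cor:sbv}, and of size $o(M)$ because $u/M\to u_0$ uniformly. Corollary~\ref{cor:ramp} also shows that the lower bound on $\lambda$ in the regularity results \cite[Proposition 4.7 and Theorem 4.8]{DFLM} cannot be removed when \eqref{E} holds, even without noise. By Theorem~\ref{th:regp} it can be removed when \eqref{E} fails.
\end{remark}

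\section{Minimizers with a Cantor part}\label{s:cantor}

In this section $p>1$, \eqref{E} holds, $g\in C([a,b])$, and $u$ is a minimizer. We use the notation \eqref{mu}. We first estimate the absolutely continuous part and the jump part of $u'$, and then choose a datum for which they cannot account for the total rise of $u$.

\subsection{Auxiliary estimates}

\begin{proposition}\label{pr:shape}
Let $G$ be an open interval on which $0<w<+\infty$. Then $v\in C^1(G)$, and $k:=K/w$ is locally Lipschitz in $G$, with
\begin{equation}\label{k}
k'=\mu\,(1/w)'\,.
\end{equation}
If $\mu>0$ in $G$, the sets $\{v'<0\}$, $\{v'=0\}$, $\{v'>0\}$ are intervals, possibly empty or degenerate, which occur in this order. If $\mu<0$ in $G$, the same holds with the order reversed.
\end{proposition}

\begin{proof}
Let $\phi$ be smooth and supported in a fixed compact subinterval of $G$. Replace the slope of $u$ by $\Theta^{-1}(v+\tau\phi)$, keeping $u_+(a)$ and $(u')^s$. For small $\tau$ the total variation and the fidelity change by at most $C|\tau|\,\|\phi\|_{L^1}$. Hence $|\int_G|v'|^{p-2}v'\phi'\,dx|\le C\|\phi\|_{L^1}$. So $|v'|^{p-2}v'$ is locally Lipschitz and $v\in C^1(G)$. Equation \eqref{k} follows from $k=\mu/w+1+\eta$, $\mu'=fw$, and $\eta'=-f$.

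The function $k\ge0$ vanishes exactly where $v'$ does, and $1/w$ is an increasing function of $v$. Let $\mu>0$. On a component of $\{v'>0\}$ the function $k$ is positive and increasing, so the component extends to the right end of $G$. In the same way a component of $\{v'<0\}$ extends to the left end. For $\mu<0$ the two ends are exchanged.
\end{proof}

\begin{proposition}\label{pr:ac}
For every $\e>0$ there is $\ell(\e)>0$, depending only on $\e,\lambda,p,\psi$, with the following property. If $g$ is constant and $w>0$ on an open interval $J$ of length at most $\ell(\e)$, then $\int_Jw\,dx\le\e$.
\end{proposition}

\begin{proof}
We may assume $g=0$ on $J$. Let $\beta:=\e/17$ and let $\ell$ be the length of $J$. Below, $o(1)$ denotes quantities that tend to $0$ with $\ell$, at a rate depending only on $\e,\lambda,p,\psi$.

\step1 On $J$ the function $u$ is strictly increasing. Hence $\eta$ is strictly concave, and $Z^+\cap J$ has at most two points. By Proposition~\ref{pr:EL}, $\mu=\lambda(u^2-H)$ on $J$ for some constant $H$. The set
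\[
Y:=\{y\in\R:|y|\le\beta\ \text{ or }\ |y^2-H|\le\beta^2\}
\]
consists of at most three intervals, of total length at most $5\beta$. So the integral of $w$ over $J\cap\{u\in Y\}$ is at most $5\beta$. The rest of $J\setminus Z^+$ consists of at most six open intervals, on each of which $u$ and $\mu$ are continuous, $|u|>\beta$, and $|\mu|>\lambda\beta^2$. It suffices to prove that, for small $\ell$, we have $\int_Gw\,dx\le2\beta$ for every compact subinterval $G$ of one of them.

Let $z$ be a minimum point of $v$ in $G$ if $\mu>0$, and a maximum point if $\mu<0$. Set $w_0:=w(z)$. By Proposition~\ref{pr:shape}, $w$ is monotone on each side of $z$. Integrating \eqref{k} from $z$ we get $k\ge\lambda\beta^2|1/w-1/w_0|$, that is,
\[
K\ge\lambda\beta^2\,|1-w/w_0|\qquad\text{in }G\,.
\]
The set $G_0:=\{x\in G:w_0/2\le w\le2w_0\}$ is an interval $[e_1,e_2]$. On each of the at most two components of $G\setminus G_0$ we have $|v'|\ge\theta_1$, where $(p-1)\theta_1^p=\lambda\beta^2/2$. There $v$ is at least $\theta_1$ times the distance from one of the endpoints. Hence
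\[
\int_{G\setminus G_0}w\,dx\le2\omega(\theta_1\ell)/\theta_1=o(1)\,.
\]

\step2 It remains to show that $h:=\int_{G_0}w\,dx\le\beta$ for small $\ell$. Suppose that $h>\beta$. Up to the symmetry $u(x)\mapsto-u(a+b-x)$, we may assume that $u>\beta$ on $G_0$. Let $L:=e_2-e_1$. Since $w_0$ is an extreme value of $w$, the maximum of $w$ on $G_0$ is at most twice its minimum. Thus $w\ge h/(2L)$ on $G_0$, and \eqref{omega} gives $v\le\Theta(\beta/(2L))=o(1)L$ there.

Let $\theta^p:=\lambda\beta^2/8$, $z_1:=e_1+v(e_1)/\theta$, and $z_2:=e_2-v(e_2)/\theta$, so that $|z_i-e_i|=o(1)L$. On $G_0$ replace $v$ by $\theta\dist(x,\{z_1,z_2\})$, which has the same values at $e_1$ and $e_2$. The new slope is positive, and its integral is at most $4\omega(\theta\ell)/\theta=o(1)$. Put the missing rise in a jump at $z_2$. The resulting function $\tilde u\in X^p_\psi$ equals $u$ outside $G_0$ and has the same total variation.

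Write $y:=u(e_1)>\beta$, $U:=u-y$, and $\tilde U:=\tilde u-y$. We have
\[
\int_{G_0}U\,dx\ge\frac{hL}4\,,\qquad\int_{G_0}U^2dx\ge\frac{h^2L}{12}\,,\qquad\int_{G_0}\tilde U^j\,dx=o(1)h^jL\quad(j=1,2)\,.
\]
Since $u^2-\tilde u^2=2y(U-\tilde U)+U^2-\tilde U^2$, for small $\ell$ the fidelity decreases by at least $\lambda\beta^2L/4$. The second order energy increases by at most $\theta^pL=\lambda\beta^2L/8$, against minimality.
\end{proof}

\begin{proposition}\label{pr:jump}
At every upward jump of $u$ we have $\lambda[u]^2\le2(\mu_-+\mu_+)$.
\end{proposition}

\begin{proof}
We split the jump into two. Let $x_0$ be the jump point, at which all point values below are taken. Choose a nondegenerate compact interval $B\subset{]a,x_0[}$ on which $w$ is finite. Apply \eqref{var} on $]a,x_0[$ with $\varphi:=-\chi_B/\Lone(B)$ and $\tau>0$. Now $\xi(x_0)=-1$, so $u_\tau$ is defined on $]a,x_0-\tau[$. At the right end it has slope $+\infty$ and value $u_-+\tau\zeta(x_0)$.

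We repeat the computations leading to \eqref{first} and \eqref{horiz} on $]a,x_0[$, keeping the boundary terms. Since $\eta(x_0)=-1$, the vertical displacement contributes the additional term $\tau\zeta(x_0)$. The horizontal one contributes the additional term $-\tau\lambda(u_--g)^2$. Hence, up to $o(\tau)$, the energy of $u_\tau$ on $]a,x_0-\tau[$ minus that of $u$ on $]a,x_0[$ is $\tau$ times
\[
-\int_a^{x_0}\mu\xi'\,dx-\int_{]a,x_0[}\xi\,d\mu'+\zeta(x_0)-\lambda(u_--g)^2=\mu_-+\zeta(x_0)-\lambda(u_--g)^2\,.
\]
Fix $\theta>0$. On $]x_0-\tau,x_0[$ insert the function that starts from the value $\bar u(x_0)$ and has $v=\theta\dist(x,\{x_0-\tau,x_0\})$, and keep $u$ on $]x_0,b[$. The inserted piece rises by $o(1)$ as $\tau\to0$, so we obtain an element of $X^p_\psi$ with upward jumps at $x_0-\tau$ and $x_0$. Its total variation on $[x_0-\tau,x_0]$ is $[u]-\tau\zeta(x_0)$, and the other two terms contribute $\tau\theta^p+\tau\lambda(\bar u-g)^2+o(\tau)$ on this interval. Letting $\tau\to0$ and then $\theta\to0$, minimality gives
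\[
\mu_--\lambda(u_--g)^2+\lambda(\bar u-g)^2\ge0\,.
\]
Since $\mu'=fu'$, we have $\mu_+-\lambda(u_+-g)^2=\mu_--\lambda(u_--g)^2$. So the same inequality holds with $\mu_+$ and $u_+$. The sum of the two is the assertion.
\end{proof}

\subsection{Construction of the datum}

\begin{theorem}\label{th:cantor}
Let $p>1$, assume \eqref{E}, and let $\lambda>0$. There is a constant $C$ such that for every sufficiently large $h$ there is a continuous nondecreasing datum $g\colon[a,b]\to[0,h]$ for which every minimizer satisfies
\[
|(u')^c|(I)\ge h-C\sqrt h>0\,.
\]
\end{theorem}

\begin{proof}
Assume $a<0<b$. Constants will depend only on $a,b,\lambda,p,\psi$. With $\ell(\cdot)$ as in Proposition~\ref{pr:ac}, choose $0<\ell_j\le\ell(2^{-j})$, $j\ge1$, such that $L:=\sum_j\ell_j\le h^{-2}$. Let $(q_j)$ be a dense sequence of distinct points of $]0,h[$. On $[0,L]$ let $g$ be the generalized inverse of the strictly increasing function $y\mapsto\sum_{q_j<y}\ell_j$, $y\in[0,h]$. Set $g:=0$ on $[a,0]$ and $g:=h$ on $[L,b]$. Then $g$ is continuous and nondecreasing. It is constant on disjoint open intervals of lengths $\ell_j$, which cover almost all of $[0,L]$. Let $u$ be a minimizer.

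\step1 We bound the absolutely continuous part. Let $\phi$ be a fixed primitive of $\Theta^{-1}(\min\{|x|,\Theta(0)\})$. Comparison with $\phi+h\chi_{]0,b[}$ gives $\E_{\lambda,g}(u)\le h+C$, because $h^2L\le1$. Comparing the averages of $u$ on $]a,0[$ and $]b/2,b[$ gives $|u'|(I)\ge h-C\|u-g\|_{L^2}$. It follows that
\begin{equation}\label{bounds}
\|u-g\|_{L^2}+\|v'\|_{L^p}+\|\eta\|_\infty\le C\,.
\end{equation}
We can therefore fix $0<\rho\le\ell(1)$, independent of $h$ and $u$, such that $J:={]{-\rho},\rho[}\subset I$ and the oscillation of $v$ on $J$ is less than $\Theta(0)-\Theta(1)$. For large $h$ we have $w>1$ somewhere in $J$, since otherwise $u'\le\Lone$ on $J$, which is incompatible with \eqref{bounds}. Hence $w>0$ on $J$. Applying Proposition~\ref{pr:ac} to $]{-\rho},0[$, to $]L,\rho[$, and to the intervals of lengths $\ell_j$, we get
\begin{equation}\label{ac3}
\int_Jw\,dx\le3\,.
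\end{equation}
By \eqref{mu}, \eqref{bounds}, and \eqref{ac3}, $\int_J(|u-g|+|\mu|)\,dx\le C$. So there are points $c_1\in{]{-\rho},-\rho/2[}$ and $c_2\in{]\rho/2,\rho[}$, not in $Z^+$, at which $|u-g|+|\mu|\le C$. In particular,
\begin{equation}\label{rise}
u'({]c_1,c_2[})\ge h-C\,.
\end{equation}

\step2 We bound the jump part. For each component $G$ of ${]c_1,c_2[}\setminus Z^+$ set
\[
a_G:=\int_Gw\,dx\,,\qquad b_G:=g'(G)\,,\qquad\mu_G:=\max\Big\{0,\sup_G\mu\Big\}\,.
\]
Then $\sum_Ga_G\le3$ and $\sum_Gb_G\le h$. Call $G$ inner if both of its endpoints are in $Z^+$.

Let $G$ be inner. Then $v$ is positive in $G$ and vanishes at both ends, so Proposition~\ref{pr:shape} shows that $\mu\le0$ somewhere in $G$. Moreover $\eta=-1$ at both ends, so $u=g$ somewhere in $G$, and $|u-g|\le a_G+b_G$ throughout $G$. Since $\mu'=fu'$, we obtain
\[
\mu_G\le2\lambda a_G(a_G+b_G)\,.
\]
There are at most two other components, each having $c_1$ or $c_2$ as an endpoint. Integrating $\mu'=fu'$ from that endpoint gives $\mu_G\le Ch$. By the Cauchy--Schwarz inequality,
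\[
\sum_G\sqrt{\mu_G}\le C\sqrt h+\sqrt{6\lambda(3+h)}\le C\sqrt h\,.
\]

Every jump point $x\in{]c_1,c_2[}$ is upward and lies in $Z^+$. If $x$ is the right endpoint of a component $G$, then $\mu_-(x)\le\mu_G$. Otherwise, since $Z^+$ is a null set, inner components accumulate at $x$ from the left, and $\mu_-(x)\le0$. The same alternative holds for $\mu_+(x)$. Each component has two endpoints, so Proposition~\ref{pr:jump} yields
\[
\sum_{x\in S_u\cap{]c_1,c_2[}}[u](x)\le2\sqrt{2/\lambda}\,\sum_G\sqrt{\mu_G}\le C\sqrt h\,.
\]
Together with \eqref{ac3} and \eqref{rise}, this gives $(u')^c({]c_1,c_2[})\ge h-C\sqrt h$.
\end{proof}

\end{document}
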